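\documentclass[letterpaper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\An}{\operatorname{An}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Generic Identification for Nonlinear Structural Causal Models\\
with Additive Noise in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
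\maketitle

\begin{abstract}
In a structural causal model (SCM) with additive noise, every variable is an
unknown function of its parents plus an error term. Bidirected edges indicate
which error terms may be dependent. In linear tree-shaped SCMs, cycles of missing
bidirected edges can identify causal effects without any instrument, and Gupta
and Bl\"aser decide in randomized polynomial time when they do. We determine what
missing edges identify when the functions are nonlinear, the acyclic mixed graph
is arbitrary, and the whole observed distribution is used. For generic noise and
generic smooth functions of polynomial growth, we give a necessary and sufficient
graphical criterion for the identifiability of every structural function and of
every interventional distribution. It can be evaluated deterministically in time
$O(n^3)$. The meaning of generic noise depends on the class of competing
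functions. For polynomials of bounded degree, the exceptions lie in a proper
algebraic set of cumulants. For smooth functions with polynomially bounded
derivatives, they have probability zero under a small random perturbation of any
noise density with finite moments. For continuous functions of polynomial growth,
they form a meagre set of Schwartz densities.
\end{abstract}

\section{Introduction}

An SCM with additive noise describes random variables $X_1,\dots,X_n$ by
equations
\begin{equation}\label{eq:scm}
  X_i = f_i(X_{\pa(i)}) + \eps_i .
\end{equation}
It comes with a mixed graph. The directed edges specify the parents $\pa(i)$. A
bidirected edge $i\leftrightarrow j$ stands for hidden confounding and allows
$\eps_i$ and $\eps_j$ to be dependent. The graph is known, but the
\emph{mechanisms} $f_i$ and the distribution of the noise $\eps$ are not. The
\emph{identification problem} asks which mechanisms, and which effects of
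interventions, are determined by the distribution of $X$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9]
  \foreach \s/\name in {0/1, 5.5/2, 11/3} {
    \node[circle,draw] (a\name) at (\s,0) {1};
    \node[circle,draw] (b\name) at (\s+1.6,0) {2};
    \node[circle,draw] (c\name) at (\s+3.2,0) {3};
    \draw[->] (a\name) -- (b\name);
    \draw[->] (b\name) -- (c\name);
    \node at (\s+1.6,-1.4) {$M_{\name}$};
  }
  \draw[<->] (b1) edge[bend left=45] (c1);
  \draw[<->] (a2) edge[bend left=45] (b2);
  \draw[<->] (a2) edge[bend right=40] (c2);
  \draw[<->] (b3) edge[bend left=45] (c3);
  \draw[->]  (a3) edge[bend right=40] (c3);
\end{tikzpicture}
\caption{$M_1$ has an instrument and $M_2$ has none. In both, all mechanisms are
generically identifiable. In $M_3$, the mechanism $f_3$ is not.}
\label{fig:ex}
\end{figure}

If the mechanisms are linear and only covariances are used, then every missing
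bidirected edge yields one polynomial equation. Deciding generic identifiability
in this setting is possible in polynomial space \citep{doerfler}, and formulas of
bounded degree can be found in quasi-polynomial time \citep{hollering}. More is
known when the directed edges form a tree. \Citet{zander22} discovered that
cycles of missing edges can identify effects although no instrument exists.
\citet{gupta} turned this into a complete randomized polynomial-time algorithm.
It was accelerated by \citet{briefs}, and \citet{zander27} found a deterministic
graphical criterion. These results rest on linearity. They suggest two questions:
can missing edges replace instruments in nonlinear models too, and is there a
complete criterion that is not limited to trees?

Without any assumption on the form of the equations, identification is settled
by the ID algorithm \citep{shpitser,huang}. But then not even the effect of $X_2$
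on $X_3$ in the instrumental variable graph $M_1$ of Figure~\ref{fig:ex} is
identifiable. Additive noise is the standard remedy. \citet{newey} identify $f_3$
in $M_1$ under a completeness condition, and this condition is generic
\citep{chen,andrews}. Additive noise has also been used to learn the graph
\citep{hoyer}, to detect a confounder \citep{janzing}, and to combine experiments
\citep{saengkyongam}.

The work closest to ours concerns linear mechanisms with non-Gaussian noise.
\citet{lewbel} identify a system of two equations without instruments.
\citet{tramontano} give a complete criterion for linear mechanisms on arbitrary
acyclic mixed graphs. We know of no complete criterion for the nonlinear model
(\ref{eq:scm}).

\subsection{Our Results}

We give such a criterion, for generic mechanisms and generic noise. Let $N[i]$
consist of $i$ and its bidirected neighbours. We say that $i$ \emph{covers} $a$
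if $N[a]\subseteq N[i]$. Every node counts as its own ancestor and descendant.

\begin{definition}\label{def:free}
A parent $p$ of $i$ is \emph{free of type 1} if $i$ covers all ancestors of $p$.
It is \emph{free of type 2} if it is not of type 1, $i$ covers $p$, and
$\pa(p)\subseteq\pa(i)$. Given a set $T$ of nodes, $i$ is \emph{exposed to $T$}
if it has a free parent of type 1 that is a descendant of a node in $T$, or a
free parent of type 2 that lies in $T$.
\end{definition}

Our main result, Theorem~\ref{thm:main}, says that generically the following
holds.
\begin{itemize}
\item The mechanism $f_i$ is identifiable, up to an additive constant, if and
only if $i$ has no free parent. In general, $f_i$ is determined exactly up to
adding a function of the variables $X_p$ for the parents of type 1 and $\eps_p$
for the parents of type 2.
\item The distribution of $X_Y$ under interventions on $X_T$ is identifiable if
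and only if no node that is exposed to $T$ has a directed path to $Y$ that
avoids $T$.
\end{itemize}
Both conditions can be tested in time $O(n^3)$. In a tree, one suitable missing
edge now does the work of a missing cycle (Corollary~\ref{cor:tree}). For
instance, both mechanisms of $M_2$ are identified by the independence of $\eps_2$
and $\eps_3$, although the covariances identify neither of them in the linear
case.

For the mechanisms, ``generic'' means that we take any smooth functions with
polynomially bounded derivatives and add almost any polynomials of degree at most
the largest in-degree. For the noise, it means a property that we call
\emph{rigidity}: the only triangular changes of the noise that preserve its
independences are those that do so for every distribution. Most of our work goes
into proving that rigidity is generic. We do this in three senses, for
increasingly large classes of competing mechanisms.
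\begin{enumerate}
\item For polynomials of bounded degree, noise with finite moments is rigid
unless its cumulants lie in a proper algebraic set (Theorem~\ref{thm:poly}). This
is the notion of genericity used for linear SCMs.
\item For smooth mechanisms with polynomially bounded derivatives, an
arbitrarily small random perturbation of any noise density with finite moments is
rigid with probability one (Theorem~\ref{thm:smooth}).
\item For continuous mechanisms of polynomial growth, the rigid densities contain
a dense $G_\delta$ subset of the positive Schwartz densities compatible with the
graph (Theorem~\ref{thm:cont}).
\end{enumerate}

Some condition on the noise is necessary, since linear Gaussian models on $M_2$
are unidentifiable. Our results therefore do not decide identification from
covariances. They also make no claim about rates of estimation.

\section{Preliminaries}

Let $M=(V,D,B)$ be a mixed graph with $V=\{1,\dots,n\}$, where $p<i$ for every
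directed edge $p\to i$. We write $\An(p)$ for the set of ancestors of $p$ and put
\[
  N(i)=N[i]\setminus\{i\},\qquad \bar N(i)=V\setminus N[i],\qquad
  R_i=\{a : N[a]\subseteq N[i]\}.
\]
Thus $\bar N(i)$ contains the other ends of the missing edges at $i$, and
\begin{equation}\label{eq:cover}
  a\notin R_i \iff a\in N[c] \text{ for some } c\in\bar N(i).
\end{equation}
The ancestors of $i$ outside $R_i$ are the \emph{removable ancestors} of
\citet{tramontano}. They showed that in linear models with generic noise, the
residual at $i$ of a competing model cannot involve the error terms of these
nodes. Rigidity is a nonlinear version of that statement. Our proofs do not use
their results.

A set of nodes is \emph{connected} if it induces a connected subgraph of $(V,B)$.
Two sets \emph{touch} if they intersect or are joined by a bidirected edge. A
probability density $\nu$ on $\R^n$ is \emph{Markov} if $\eps_S$ and $\eps_{S'}$
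are independent under $\nu$ whenever $S$ and $S'$ do not touch
\citep{richardson}. Noise generated by independent hidden causes has this
property. We denote the marginal of $\nu$ on $S$ by $\nu_S$. By \emph{finite
moments} we mean finite moments of all orders, and $\|\cdot\|$ is the maximum
norm.

We consider three \emph{classes} of mechanisms:
\begin{itemize}
\item $\mathcal P_d$, the polynomials of degree at most $d$;
\item $\mathcal C^\infty$, the smooth functions all of whose derivatives, of
order $0,1,2,\dots$, are bounded by polynomials;
\item $\mathcal C^0$, the continuous functions that are bounded by a polynomial.
\end{itemize}
A \emph{model} is a pair $(f,\nu)$ of mechanisms from the chosen class and a
positive Markov density. Two models are \emph{equivalent} if (\ref{eq:scm}) gives
the same distribution of $X$ for both. The mechanism $f_i$ is \emph{identifiable}
if $f_i-f_i'$ is constant for every equivalent model $(f',\nu')$.

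The intervention $\mathrm{do}(X_T=t)$ replaces the equations of the nodes in $T$
by $X_T=t$. For disjoint sets $T$ and $Y$, the \emph{effect of $T$ on $Y$} is
\emph{identifiable} if, for every $t$, all equivalent models give the same
distribution of $X_Y$ under this intervention.

\subsection{Perturbing Markov Densities}

The Markov property is preserved if we randomize the coordinates separately, for
instance by replacing each of them, with some probability, by an independent
draw. We need one more operation.

\begin{lemma}\label{lem:perturb}
Let $\nu$ be Markov and $j\in V$. Consider integrable functions $g$, each defined
on $\R^{C}$ for some set $C=C_g$, such that the marginal of $g$ on a subset of
$C$ vanishes unless the subset is connected and contains $j$. If
$\tilde\nu=\nu+\sum_g g\otimes\nu_{V\setminus C_g}$ converges in $L^1$ and is
nonnegative, then it is a Markov density, and
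$\tilde\nu_{V\setminus\{j\}}=\nu_{V\setminus\{j\}}$.
\end{lemma}

\begin{proof}
The last claim is immediate. Let $S$ and $S'$ not touch. If neither contains $j$,
there is nothing to show. So let $j\in S$. A term $g$ contributes to the marginal
on $S\cup S'$ only if $(S\cup S')\cap C_g$ is connected and hence contained in
$S$. Its contribution is then
$g_{S\cap C_g}\otimes\nu_{S\setminus C_g}\otimes\nu_{S'}$. Thus all terms have
the factor $\nu_{S'}$.
\end{proof}

\section{Shears and Rigid Noise}

A \emph{shear} is a map $G\colon\R^n\to\R^n$ of the form
$G_i(\eps)=\eps_i+h_i(\eps_1,\dots,\eps_{i-1})$ with $h_i\in\mathcal C^0$. Shears
form a group and preserve Lebesgue measure. The shears with all
$h_i\in\mathcal C^\infty$ form a subgroup.

Solving (\ref{eq:scm}) gives $X=F(\eps)$ for a shear $F$. Hence $(f',\nu')$ is
equivalent to $(f,\nu)$ if and only if $\nu'$ is the image of $\nu$ under the
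shear $G=F'^{-1}\circ F$, which is given by
\begin{equation}\label{eq:h}
  h_i(\eps)=(f_i-f_i')\bigl(X_{\pa(i)}(\eps)\bigr).
\end{equation}
So we have to find out which shears map $\nu$ to a Markov density. We write
$\eps'=G(\eps)$ throughout.

\begin{definition}
A shear is \emph{admissible} if each $h_i$ depends only on $\eps_{R_i}$. A
positive Markov density $\nu$ is \emph{rigid} for a class if every shear
(\ref{eq:h}) with $f,f'$ in this class that maps $\nu$ to a Markov density is
admissible.
\end{definition}

\begin{lemma}\label{lem:adm}
An admissible shear maps every Markov density to a Markov density.
\end{lemma}

\begin{proof}
Let $a\in R_i$ and $b\in R_j$ with $b\in N[a]$. Then $b\in N[i]$, so
$i\in N[b]\subseteq N[j]$. Therefore, if $S$ and $S'$ do not touch, neither do
$\bigcup_{i\in S}R_i$ and $\bigcup_{j\in S'}R_j$. The vectors $\eps'_S$ and
$\eps'_{S'}$ are functions of the noise on these two sets.
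\end{proof}

The next lemma is a special case of the uniqueness of triangular transport maps
\citep{rosenblatt,knothe}.

\begin{lemma}\label{lem:unique}
Two shears that map a positive density to the same density are equal.
\end{lemma}

\begin{proof}
It suffices to show that a shear that preserves the density is the identity.
Suppose that $h_1=\dots=h_{i-1}=0$. Then almost every conditional distribution of
$\eps_i$ given $\eps_1,\dots,\eps_{i-1}$ is invariant under translation by $h_i$.
No probability distribution is invariant under a nonzero translation. So $h_i=0$
almost everywhere, and everywhere by continuity.
\end{proof}

\section{Rigidity for Polynomial Mechanisms}

The cumulant $\kappa_\alpha$ of a Markov density, where $\alpha\in\mathbb N^n$,
vanishes unless the support of $\alpha$ is connected. Let $\mathcal K_k$ be the
real vector space with one coordinate $\kappa_\alpha$ for every $\alpha$ that has
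connected support and order $1\le|\alpha|\le k$.

\begin{theorem}\label{thm:poly}
For every $M$ and $d\ge1$, there are a number $k$ and a nonzero polynomial $\Psi$
on $\mathcal K_k$ such that every positive Markov density with finite moments and
$\Psi(\kappa)\ne0$ is rigid for $\mathcal P_d$.
\end{theorem}

\begin{proof}
The shears (\ref{eq:h}) have degree at most $b=d^n$. Let $e$ be the dimension of
the space of all polynomial shears of degree at most $b$.

We regard each moment $\mu_\alpha=\E[\eps^\alpha]$ as a polynomial in the
cumulants with connected support. If $\kappa_\alpha$ is given multidegree
$\alpha$, then $\mu_\alpha$ is homogeneous of multidegree $\alpha$.

Fix a polynomial shear $G$ of degree at most $b$ that is not admissible. By
(\ref{eq:cover}), there are a missing edge $\{i,c\}$ and a node $a\in N[c]$ such
that $G_i$ involves $\eps_a$. If the image density is Markov, then all the
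polynomials
\[
  E_s(\kappa)=\E[G_i^sG_c^s]-\E[G_i^s]\,\E[G_c^s],\qquad s\ge1,
\]
vanish. Order the monomials lexicographically, with $\eps_a$ first and, if
$c\ne a$, with $\eps_c$ second. Let $u\,\eps^\beta$ and $v\,\eps^\gamma$ be the
leading terms of $G_i$ and $G_c$. The support of $\beta$ contains $a$, and the
support of $\gamma$ contains $a$ or $c$. So the two supports touch.

Put $\alpha=s(\beta+\gamma)$. No term of $E_s$ has a multidegree
lexicographically larger than $\alpha$, and the part of multidegree $\alpha$ is
$(uv)^s(\mu_\alpha-\mu_{s\beta}\mu_{s\gamma})$. Consider the monomial
$\mathfrak m=\prod_C\kappa_{\alpha|_C}$, where $C$ runs over the connected
components of the support of $\alpha$. It has coefficient $1$ in $\mu_\alpha$.
Some component $C$ meets the supports of both $\beta$ and $\gamma$. For this
component, $\alpha|_C$ is coordinatewise bounded neither by $s\beta$ nor by
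$s\gamma$. Hence $\mathfrak m$ does not occur in $\mu_{s\beta}\mu_{s\gamma}$.

Thus $\mathfrak m$ occurs in $E_s$, and no proper multiple of it does. All
factors of $\mathfrak m$ have order at least $s$. Consequently, $E_s$ remains a
nonzero polynomial when we substitute arbitrary numbers for the cumulants of
order less than $s$. It involves only cumulants of order at most $2bs$.

Let $s_l=(2b+1)^l$ and $k=s_{e+1}$. Whatever the cumulants of order below $s_l$
are, $E_{s_l}=0$ is a nontrivial equation in the cumulants whose order lies in
$[s_l,s_{l+1})$. So the common zero set of $E_{s_0},\dots,E_{s_e}$ has
codimension at least $e+1$ in $\mathcal K_k$.

Now consider the semialgebraic set of pairs $(G,\kappa)$ such that $G$ is not
admissible and $E_{s_0},\dots,E_{s_e}$ vanish for all missing edges. Since $G$
has only $e$ parameters, its dimension is less than $\dim\mathcal K_k$. Its
projection to $\mathcal K_k$ therefore lies in the zero set of a nonzero
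polynomial.
\end{proof}

\begin{remark}
The condition $\Psi\ne0$ is met by noise that comes from independent hidden
causes. Take independent standard normal variables $Z_a$ for the nodes and
$Z_{ab}=Z_{ba}$ for the bidirected edges, and let
$L_a=\exp(Z_a+\sum_{b\in N(a)}Z_{ab})$. A joint cumulant of log-normal variables
is a positive multiple of a sum, over the connected graphs on these variables, of
products of factors $e^{\sigma}-1$. Here $\sigma$ is the covariance of the
logarithms. So $\kappa_\alpha(L)>0$ for all $\alpha$ with connected support.

Let $\eps$ be the sum of a standard normal vector and $m$ independent copies of
$L$, the $l$th one rescaled coordinatewise by $x_l\in\R^n$. Up to a constant, its
cumulants are $\kappa_\alpha(L)\sum_l x_l^\alpha$. The gradients of distinct
nonconstant monomials are linearly independent, so these vectors fill an open
subset of $\mathcal K_k$ once $m\ge\dim\mathcal K_k$. Hence almost every choice
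of $x_1,\dots,x_m$ gives rigid noise.
\end{remark}

\section{Rigidity for Smooth Mechanisms}

Smooth shears form an infinite-dimensional family, so we cannot count
dimensions. We count metric entropy instead. Each frequency of $\eps_j$ will
impose an independent random constraint on a shear, and there are more
frequencies than a smooth shear can accommodate.

\subsection{The Random Perturbation}

Fix a positive Schwartz probability density $\theta$ on $\R$ whose Fourier
transform vanishes outside $(-1,1)$. To obtain one, square a real Schwartz
function with spectrum in $[-\frac12,\frac12]$, convolve with a Gaussian, and
normalize. For integers $k\ge1$, let $\theta_k(u)=2\theta(u)\cos(ku)$. Then, for
all integers $l\ge0$,
\begin{equation}\label{eq:freq}
  \int e^{\ii lu}\theta_k(u)\,du=
  \begin{cases}1&\text{if } l=k,\\0&\text{otherwise.}\end{cases}
\end{equation}
Fix also a smooth probability density $\beta$ supported in $[-1,1]$.

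Let $\nu$ be a Markov density with finite moments, and let $0<\delta<1$,
$r\ge2n+4$, and $\eta>0$. First replace each coordinate, independently with
probability $\delta$, by a draw from $\theta$. The resulting density $\nu^0$
satisfies
\begin{equation}\label{eq:floor}
  \nu^0\ge\delta^n\,\theta^{\otimes C}\otimes\nu^0_{V\setminus C}
  \qquad\text{for all } C\subseteq V.
\end{equation}

Next we perform steps $j=1,\dots,n$. In step $j$, let $N$ and $S$ be the sets of
nodes smaller than $j$ that lie in $N(j)$ and in $\bar N(j)$, respectively. For
$k\ge1$ and $z\in k^{-2}\Z^N$, let
\[
  \chi_{k,z}(x)=\prod_{a\in N}k^2\beta\bigl(k^2(x_a-z_a)\bigr),\qquad
  w(z)=\prod_{a\in N}\ \min_{|u-z_a|\le1}\theta(u).
\]
We write $z^a$ for $z$ with coordinate $a$ set to $0$. The \emph{probes} with
frequency $k$ and position $z$ are the functions
\begin{align}
  g&=\theta_k(\eps_j)\,\chi_{k,z}(\eps_N), \label{eq:probe1}\\
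  g&=\theta_k(\eps_j)\,(\chi_{k,z}-\chi_{k,z^a})(\eps_N)\,\theta_1(\eps_c)
     \qquad\text{for } a\in N,\ c\in S,\ a\leftrightarrow c. \label{eq:probe2}
\end{align}
Let $C_g$ be the set of coordinates on which $g$ is defined. With independent
coefficients $\xi_g$, uniform in $[-1,1]$, we put
\[
  \nu^j=\nu^{j-1}+\eta\sum_g\xi_g\,k^{-r}w(z)\;g\otimes\nu^{j-1}_{V\setminus C_g}.
\]

For fixed $k$, both $\sum_z w(z)\chi_{k,z}$ and $\sum_z w(z)\chi_{k,z^a}$ are
bounded by $O(k^{2n+2})\,\theta^{\otimes N}$. By (\ref{eq:floor}) and induction,
$|\nu^j-\nu^{j-1}|\le O(\eta)\,\nu^0$. We choose $\eta$ so small that
$\nu^0/2\le\nu^j\le2\nu^0$ for all $j$.

A probe (\ref{eq:probe1}) integrates to zero in $\eps_j$. A probe
(\ref{eq:probe2}) integrates to zero in each of $\eps_j$, $\eps_a$, and $\eps_c$.
So all $\nu^j$ are Markov by Lemma~\ref{lem:perturb}. The $L^1$-distance between
$\nu^n$ and $\nu$ can be made arbitrarily small by choosing first $\delta$ and
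then $\eta$.

\begin{theorem}\label{thm:smooth}
For every Markov density $\nu$ with finite moments, $\nu^n$ is rigid for
$\mathcal C^\infty$ with probability one.
\end{theorem}

\subsection{Every Violation Is Seen by Many Frequencies}

Fix $j$ and condition on the steps before $j$. By Lemma~\ref{lem:perturb}, the
final distribution of $\eps_1,\dots,\eps_{j-1}$ is now fixed, and the later steps
do not change the distribution of $\eps_1,\dots,\eps_j$.

Let $G$ be a smooth shear. We write $x=\eps_N$ and $m=\eps_S$. For fixed $x$, the
map $m\mapsto\eps'_S$ is a shear $G_x$ of $\R^S$. Let $\mu$ and $\mu'$ be the
distributions of $\eps_S$ and $\eps'_S$. Call $G$ \emph{good at $j$} if
\begin{enumerate}
\item[(a)] $G_x$ maps $\mu$ to $\mu'$ for every $x$,
\item[(b)] $h_j(x,m)$ does not depend on $m$, and
\item[(c)] $h_j$ does not depend on $x_a$ if $a\in N$ has a bidirected neighbour
in $S$.
\end{enumerate}
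By Lemma~\ref{lem:unique}, (a) implies that $G_x$ does not depend on $x$.

For a bounded function $\psi$ on $\R^S$, let
\[
  D_k(G,\psi)=\E\Bigl[e^{\ii k\eps'_j}
  \Bigl(\psi(\eps'_S)-\int\psi\,d\mu'\Bigr)\Bigr].
\]
This vanishes if $\eps'_j$ and $\eps'_S$ are independent. We have
$\eps'_j=\eps_j+h_j(x,m)$, and $\eps'_S$ does not involve $\eps_j$. So by
(\ref{eq:freq}), $D_k(G,\psi)$ is an affine function of the coefficients of step
$j$ with frequency $k$, and it does not involve the other coefficients of this
step. We write the factor of $\xi_g$ in it as
$\eta k^{-r}w(z)\,\Gamma(G,\psi,g)$.

\begin{lemma}\label{lem:seen}
If $G$ is not good at $j$, then there is an integer $A$ with the following
property. For every integer $K\ge A$, there are at least $K/A$ frequencies
$k\in[K,2K]$ for which
\[
  |\Gamma(G,\psi_k,g_k)|\ge1/A
\]
for some $Ak$-Lipschitz function $\psi_k$ with $|\psi_k|\le1$ and some probe
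$g_k$ with frequency $k$ and position $\|z\|\le A$.
\end{lemma}

\begin{proof}
For a probe (\ref{eq:probe1}), we have $\Gamma=\int\chi_{k,z}(x)\Phi(x)\,dx$ with
\[
  \Phi(x)=\int e^{\ii kh_j(x,m)}\Bigl(\psi(G_xm)-\int\psi\,d\mu'\Bigr)d\mu(m).
\]
For a probe (\ref{eq:probe2}), we have
$\Gamma=\int(\chi_{k,z}-\chi_{k,z^a})\tilde\Phi$. Here $\tilde\Phi$ is defined
like $\Phi$, with $\mu$ replaced by the nonzero signed measure
$\tilde\mu=\theta_1\otimes\mu_{S\setminus\{c\}}$ of total mass zero.

If $\psi$ is bounded and $O(k)$-Lipschitz, then $\Phi$ and $\tilde\Phi$ are
$O(k)$-Lipschitz on bounded sets, because $G$ has polynomially bounded
derivatives and the moments are finite. Let $z$ be a lattice point nearest to a
fixed point $x_0$. Then $\Gamma$ equals $\Phi(x_0)$ or
$\tilde\Phi(x_0)-\tilde\Phi(x_0^a)$, respectively, up to an error $O(1/k)$. It
suffices to bound these quantities away from zero for a positive fraction of all
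$k\in[K,2K]$.

Given $x_0$, let $\mu_0$ be the image of $\mu$ under $G_{x_0}$, and let
$H=h_j(x_0,G_{x_0}^{-1}(\cdot))$. For a smooth function $0\le\psi_0\le1$ with
compact support, the choice $\psi_k=\psi_0e^{-\ii kH}$ gives
\begin{equation}\label{eq:gap}
  |\Phi(x_0)|\ge\int\psi_0\,d\mu_0-
  \Bigl|\int e^{\ii kH}d\mu_0\Bigr|\int\psi_0\,d\mu'.
\end{equation}

Suppose that (a) fails at $x_0$. Then we can choose $\psi_0$ with
$\int\psi_0\,d\mu_0>\int\psi_0\,d\mu'$, and (\ref{eq:gap}) gives a positive bound
for all $k$.

Suppose that (a) holds and (b) fails at $x_0$. Then $\mu_0=\mu'$, and $H$ is
continuous and not constant. Let $m_1,m_2$ be independent with distribution
$\mu'$. By dominated convergence, the average of $|\int e^{\ii kH}d\mu'|^2$ over
$k\in[K,2K]$ tends to $\Pr(H(m_1)-H(m_2)\in2\pi\Z)$. This is less than $1$, since
$\mu'$ has full support. So (\ref{eq:gap}) with any $\psi_0\ne0$ gives a positive
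bound for a positive fraction of the frequencies.

Finally, suppose that (a) and (b) hold and that (c) fails for
$a\leftrightarrow c$. By continuity, there is an $x_0$ such that
$\tau=h_j(x_0)-h_j(x_0^a)\notin2\pi\Z$. Since $G_x=G_0$ is a homeomorphism, there
is a fixed Lipschitz function $\psi$ with $|\psi|\le1$ and
$I=\int\psi(G_0m)\,d\tilde\mu\ne0$. Then
$|\tilde\Phi(x_0)-\tilde\Phi(x_0^a)|=|I|\,|e^{\ii k\tau}-1|$, and the average of
$|e^{\ii k\tau}-1|^2$ tends to $2$.
\end{proof}

\subsection{The Union Bound}

We use the following estimate of \citet{kolmogorov}. The functions on a unit cube
in $\R^n$ whose derivatives of order at most $s$ are bounded by $b$ can be
covered by $\exp(O((b/\zeta)^{n/s}))$ balls of radius $\zeta\le b$ in the
supremum norm. The constant depends only on $n$ and $s$.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix $j$ as above and let $s=4n(r+4)$. Let $\mathcal H_A$ be the set of smooth
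shears that have the property of Lemma~\ref{lem:seen} with the constant $A$ and
whose derivatives of order at most $s$ are bounded by $A(1+\|\eps\|)^A$. This set
does not depend on the coefficients of step $j$. Every smooth shear that is not
good at $j$ lies in some $\mathcal H_A$. We fix $A$, and the constants below may
depend on it.

Let $K$ be large and $\rho=K^{1/(2n+A)}$. The box $\|\eps\|\le\rho$ is covered by
$O(K^{1/2})$ unit cubes, and on these the derivatives are $O(K)$. So there is a
subset of $\mathcal H_A$ of size
\[
  \exp\bigl(O(K^{1/2}\cdot K^{(r+4)n/s})\bigr)=\exp\bigl(O(K^{3/4})\bigr)
\]
such that every $G\in\mathcal H_A$ is within $K^{-r-3}$ of one of its members
$\tilde G$ on the box. The complement of the box has probability $O(K^{-r-3})$,
since $\nu^j\le2\nu^0$ and the moments are finite.

Suppose that $G\in\mathcal H_A$ makes $\eps'_j$ and $\eps'_S$ independent. Let
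$\psi_k$ and $g_k$ be as in Lemma~\ref{lem:seen} for $\tilde G$. Since
$D_k(G,\psi_k)=0$, we get
\[
  |D_k(\tilde G,\psi_k)|=O(K^{-r-2})
\]
for each of at least $K/A$ frequencies. For fixed $\tilde G$, these events are
independent. Each has probability $O(K^{-2})$, because the factor of $\xi_{g_k}$
has absolute value $\Omega(K^{-r})$. Hence the outer probability that such a $G$
exists is at most $\exp(O(K^{3/4}))\cdot2^{-K/A}$ for all large $K$, and so it is
zero.

There are countably many pairs $(j,A)$. Thus, with probability one, every smooth
shear that maps $\nu^n$ to a Markov density is good at every node. We show that
such a shear is admissible. Let $a<i$ and $a\in N[c]$ with $c\in\bar N(i)$. If
$c>i$, then (a) at the node $c$ shows that $h_i$ does not depend on $\eps_a$. If
$c<i$, the same follows from (b) at the node $i$ when $a\in\bar N(i)$, and from
(c) when $a\in N(i)$. Now apply (\ref{eq:cover}).
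\end{proof}

\section{Rigidity for Continuous Mechanisms}

The previous proof uses that the competing mechanisms are smoother than the
perturbation. Topological genericity needs no such gap. Let $\mathcal N$ be the
set of positive Markov densities in the Schwartz space on $\R^n$. It is a
$G_\delta$ subset of that space and therefore a Baire space.

\begin{theorem}\label{thm:cont}
The densities that are rigid for $\mathcal C^0$ contain a dense $G_\delta$ subset
of $\mathcal N$.
\end{theorem}

The idea is that a rare extreme value of $\eps_j$ can reveal the values of its
neighbours, and that it remains visible in $\eps'_j$. This is in the spirit of
identification at infinity \citep{chamberlain}.

\begin{proof}
Let $j\in V$, let $l\ge2$ be an integer, and let $\chi$ be a probability density
on $\R^{N(j)}$ that is a product of copies of $\beta$, shifted and rescaled by
rational numbers. Let $O(j,\chi,l)$ be the set of densities $\nu$ for which there
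are $\rho\ge l$, $\tau\ge\rho^l$, and $\eta>0$ with
\begin{equation}\label{eq:tail}
  \bigl\|\,\nu\cdot\mathbf 1_{\|\eps\|>\rho}
  -\eta\,\beta(\eps_j-\tau)\,\chi(\eps_{N(j)})\,\nu_{\bar N(j)}\bigr\|_{L^1}
  <\eta/l.
\end{equation}
This set is open for the $L^1$-norm.

\emph{It is dense in $\mathcal N$.} Start from any $\nu\in\mathcal N$. Let
$0\le\omega\le1$ be smooth, with compact support and equal to $1$ near $0$. For
each $a$ in turn, keep $\eps_a$ with probability $\omega(\eps_a/\rho_a)$ and
otherwise redraw it from $\beta$. For large $\rho_a$, this is a small change in
the Schwartz topology, and the result has compact support.

Next, with small probability, redraw $\eps_j$ from $\beta$ and each coordinate in
$N(j)$ from its factor of $\chi$. The resulting Markov density $\bar\nu$ is at
least a positive multiple of $\beta\otimes\chi\otimes\bar\nu_{\bar N(j)}$. Choose
$\rho\ge l$ such that the box of radius $\rho$ contains its support, and let
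$\tau=\rho^l$. By Lemma~\ref{lem:perturb},
\[
  \bar\nu+\eta\,\bigl(\beta(\cdot-\tau)-\beta\bigr)\otimes\chi\otimes
  \bar\nu_{\bar N(j)}
\]
is Markov for small $\eta$. It is close to $\bar\nu$, and the left-hand side of
(\ref{eq:tail}) is zero for it. Finally, redraw every coordinate from a Gaussian
with very small probability. This makes the density positive and preserves
(\ref{eq:tail}).

\emph{Every $\nu\in\mathcal N$ that lies in all the sets $O(j,\chi,l)$ is rigid.}
Let a shear $G$ map $\nu$ to a Markov density. Fix $j$ and a set
$S\subseteq\bar N(j)$ such that $h_j$ and $\eps'_S$ depend only on
$x=\eps_{N(j)}$ and $m=\eps_S$. As before, we write $\eps'_S=G_xm$.

Let $\varphi$ be continuous with compact support, and let $\psi$ be bounded and
continuous with $\E\psi(\eps'_S)=0$. By independence,
$\E[\varphi(\eps'_j-\tau)\psi(\eps'_S)]=0$. Since $G$ is polynomially bounded,
the integrand vanishes on $\|\eps\|\le\rho$ once $l$ is large. We apply
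(\ref{eq:tail}), divide by $\eta$, and let $l\to\infty$. Then we let $\chi$
concentrate at a point. This gives, for every $x$,
\[
  \iint\varphi\bigl(u+h_j(x,m)\bigr)\,\psi(G_xm)\,\beta(u)\,\nu_S(m)\,du\,dm=0.
\]
So under $\beta\otimes\nu_S$, the vector $G_xm$ has the distribution of $\eps'_S$
and is independent of $u+h_j(x,m)$. By the first property and
Lemma~\ref{lem:unique}, $G_x$ does not depend on $x$. By the second, the
conditional distribution of $u+h_j(x,m)$ given $m$ is constant, so $h_j$ does not
depend on $m$.

We use this twice. First take $S=\{c\in\bar N(j):c<j\}$. We learn that every
$h_j$ depends only on $\eps_{N(j)}$. Hence $\eps'_{\bar N(j)}$ does not involve
$\eps_j$, and we may take $S=\bar N(j)$. We learn that $h_i$ does not depend on
$\eps_{N[j]}$ for any $i\in\bar N(j)$. By (\ref{eq:cover}), $G$ is admissible.
\end{proof}

\section{Identification Using Free Parents}

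By (\ref{eq:h}) and Lemma~\ref{lem:adm}, rigid noise reduces identification to a
question about the mechanisms alone.

\begin{corollary}\label{cor:reduce}
Let $\nu$ be rigid for a class, and let $f,f'$ belong to this class. Then $f'$ is
part of a model equivalent to $(f,\nu)$ if and only if, for every $i$, the
function $(f_i-f'_i)(X_{\pa(i)}(\eps))$ depends only on $\eps_{R_i}$. \qed
\end{corollary}

Let $f$ be smooth and fix $i$. Put $P=\pa(i)$, and let $U\subseteq P$ be the set
of parents that are not free. We introduce new coordinates on $\R^P$ by
\[
  w_p=\begin{cases}
    x_p-f_p(x_{\pa(p)})&\text{if $p$ is free of type 2},\\
    x_p&\text{otherwise.}
  \end{cases}
\]
For a free parent $p$, the variable $W_p=w_p(X_P)$ depends only on $\eps_{R_i}$.
Indeed, it is a function of $\eps_{\An(p)}$ for type 1 and equals $\eps_p$ for
type 2. We show that, generically, these variables are the only source of
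ambiguity.

Let $J_{a,p}(x)$ be the derivative $\partial X_p/\partial\eps_a$ at the point
where $X=x$. It depends only on $x_1,\dots,x_{p-1}$. We have $J_{a,a}=1$, and for
$p\ne a$,
\begin{equation}\label{eq:chain}
  J_{a,p}=\sum_{b\in\pa(p)}J_{a,b}\,\partial_bf_p .
\end{equation}
We write $x=(x_P,z)$, where $z$ collects the coordinates outside $P$.

\begin{definition}
The mechanisms $f$ are \emph{nondegenerate} if, for every $i$ and all $x_P$ in a
dense set, the functions $(a,z)\mapsto J_{a,p}(x_P,z)$ with $p\in U$ are linearly
independent. Here $a$ ranges over $V\setminus R_i$.
\end{definition}

\begin{lemma}\label{lem:free}
Let $f$ be smooth and nondegenerate, and let $u\colon\R^P\to\R$ be continuous. If
$u(X_P(\eps))$ depends only on $\eps_{R_i}$, then $u$ is a function of the
coordinates $w_p$ of the free parents.
\end{lemma}

\begin{proof}
Write $u$ in the coordinates $w$. The map $\eps\mapsto(w,z)$ is a diffeomorphism.
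For $a\notin R_i$, the chain rule gives
\[
  \sum_{p\in U}J_{a,p}\,\frac{\partial u}{\partial w_p}=0
\]
in the sense of distributions. The coefficients are smooth and $u$ does not
involve $z$. So the equation holds on $\R^P$ for every fixed $z$.

We show that $u$ does not depend on $w_p$ for $p\in U$, by descending induction
on $p$. By the induction hypothesis, only the terms $p'\le p$ of the sum remain.
Their coefficients depend only on $z$ and on the coordinates of $w$ before $p$.
By nondegeneracy, they are linearly independent for an open dense set of values
of these coordinates. Locally on this set, and for all values of the other
coordinates, a smooth combination of the equations reads
$\partial u/\partial w_p=0$. So $u$ is constant on a dense set of lines in the
direction $w_p$. By continuity, it is constant on all of them.
\end{proof}

Let $\Delta\ge1$ be an upper bound on the in-degrees. Let $\mathcal Q$ be the
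finite-dimensional space of tuples $q=(q_1,\dots,q_n)$, where $q_i$ is a
polynomial in $x_{\pa(i)}$ of degree at most $\Delta$. The next lemma says that
nondegeneracy is prevalent in the sense of \citet{hunt}.

\begin{lemma}\label{lem:nondeg}
For all smooth mechanisms $f^0$ and almost every $q\in\mathcal Q$, the mechanisms
$f^0+q$ are nondegenerate.
\end{lemma}

\begin{proof}
By Fubini's theorem, we may fix $i$ and $x_P$. Let $m=|P|$, and for
$l=1,\dots,m$, let $x^l=(x_P,z)$ with all coordinates of $z$ equal to $l$. We
show that for almost every $q$, no vector
$(J_{a,p}(x^l))_{a\notin R_i,\,l\le m}$ with $p\in U$ is a linear combination of
the vectors of the smaller nodes in $U$.

If $p\notin R_i$, this holds because $J_{p,p}=1$ and $J_{p,p'}=0$ for $p'<p$.

Let $p\in R_i$. Since $p$ is not free, it has a parent $b$ with an ancestor
$a\notin R_i$, and it has a parent $c\notin P$. If possible, choose $b=c$.
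Otherwise $\An(c)\subseteq R_i$, so $J_{a,c}=0$.

By (\ref{eq:chain}), each $J_{a,b}(x^l)$ is a nonzero polynomial in the linear
coefficients of $q$. So for almost every $q_1,\dots,q_{p-1}$, all these numbers
are nonzero. Fix such a choice. It fixes the vectors of the nodes before $p$.

Let $v$ be a univariate polynomial of degree less than $m$. Add to $q_p$ an
antiderivative of $v(x_c)$ if $b=c$, and $x_bv(x_c)$ otherwise. In both cases the
degree is at most $\Delta$, and $J_{a,p}(x^l)$ changes by $v(l)J_{a,b}(x^l)$. By
interpolation, the affine map $q_p\mapsto(J_{a,p}(x^l))_{l\le m}$ is onto $\R^m$.
So for almost every $q_p$, its value is not in the span of the corresponding
parts of the fewer than $m$ earlier vectors.
\end{proof}

Trees need no perturbation of the mechanisms.

\begin{corollary}\label{cor:tree}
Let every node have at most one parent. Let the mechanisms of the nodes that have
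a parent be smooth and not constant, and let the noise be rigid for the chosen
class. For an edge $p\to i$, the mechanism $f_i$ is identifiable if and only if
there is a missing edge $\{i,c\}$ such that $c$ is an ancestor of $p$ or a
bidirected neighbour of an ancestor of $p$.
\end{corollary}

\begin{proof}
No parent is free of type 2. By (\ref{eq:cover}), the condition says that $p$ has
an ancestor $a\notin R_i$, that is, that $p$ is not free. In this case, $J_{a,p}$
is the product of the derivatives along the path from $a$ to $p$. They are
evaluated at distinct coordinates of $z$, so the product is not identically zero.
Hence $f$ is nondegenerate. Apply Corollary~\ref{cor:reduce} and
Lemma~\ref{lem:free}. If $p$ is free, we can add $x_p$ to $f_i$.
\end{proof}

\section{The Final Algorithm}

\begin{algorithm}[tb]
\caption{Identification with additive noise}
\label{alg:final}
\textbf{Input}: An acyclic mixed graph $M$ and disjoint sets $T,Y\subseteq V$\\
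\textbf{Output}: Which mechanisms are generically identifiable, and whether the
effect of $T$ on $Y$ is
\begin{algorithmic}[1]
\STATE Compute $\An(i)$ and $R_i$ for all nodes $i$.
\FOR{each node $i$}
\STATE Find the free parents of $i$ (Definition~\ref{def:free}).
\STATE Report that $f_i$ is identifiable if there are none, and unidentifiable
otherwise.
\ENDFOR
\STATE Compute the set $Y^*$ of nodes with a directed path to $Y$, possibly of
length zero, that contains no node of $T$.
\STATE Report that the effect is identifiable if no node of $Y^*$ is exposed to
$T$, and unidentifiable otherwise.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:final} evaluates the criterion. Each of the sets $\An(i)$ and
$R_i$ can be computed in time $O(n^2)$, and each parent can be classified in time
$O(n)$. So the total time is $O(n^3)$.

\begin{theorem}\label{thm:main}
Let $M$ be an acyclic mixed graph with in-degrees at most $\Delta$, and let $f^0$
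be mechanisms in $\mathcal C^\infty$. For almost every $q\in\mathcal Q$, the
mechanisms $f=f^0+q$ have the following property. Take one of the classes
$\mathcal P_d$ with $d\ge\Delta$, $\mathcal C^\infty$, or $\mathcal C^0$ that
contains $f$, and any density $\nu$ that is rigid for this class.
\begin{enumerate}
\item Mechanisms $f'$ in the class are part of a model equivalent to $(f,\nu)$ if
and only if each $f_i-f'_i$ is a function of the coordinates $w_p$ of the free
parents of $i$.
\item For all $T$ and $Y$, every answer of Algorithm~\ref{alg:final} is correct
for $(f,\nu)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:poly}, \ref{thm:smooth}, and~\ref{thm:cont} show that the
assumption on $\nu$ is generic in each of the three classes.

\begin{proof}
The first statement follows from Corollary~\ref{cor:reduce} and
Lemmas~\ref{lem:free} and~\ref{lem:nondeg}. Since each $w_p$ lies in the class,
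the answers about the mechanisms are correct. It remains to treat the effect. Let
$X^t$ be the solution of the model $(f,\nu)$ under $\mathrm{do}(X_T=t)$, as a
function of $\eps$, and let $W^t_p=w_p(X^t_P)$.

\emph{Suppose that no node of $Y^*$ is exposed.} Let $(f',\nu')$ be an equivalent
model, and let $Z$ be its solution under the intervention, with the noise
$\eps'=G(\eps)$. We claim that $Z_i=X^t_i$ for all $i\in Y^*\cup T$. This is
clear on $T$.

Let $i\in Y^*$. Its parents lie in $Y^*\cup T$, so we may assume the claim for
them. Write $f_i-f'_i=u(w)$, where $u$ involves only the free parents. By
(\ref{eq:h}),
\begin{equation}\label{eq:shift}
  Z_i=f'_i(X^t_P)+\eps'_i=X^t_i-u(W^t)+u(W).
\end{equation}
A parent $p$ of type 1 is not a descendant of $T$, so $W^t_p=X_p=W_p$. A parent
$p$ of type 2 is not in $T$, so $W^t_p=\eps_p=W_p$. Hence $Z_i=X^t_i$, and the
effect is identifiable.

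\emph{Suppose that $i\in Y^*$ is exposed through the free parent $p$.} Fix any
$t$. For this part of the proof, let $\eps$ and the coefficients of $q$ be
independent standard normal variables. Let $q_{b,c}$ be the coefficient of $x_b$
in $q_c$.

First we show that $W_p\ne W^t_p$ almost surely. If $p\in T$, then $W_p-\eps_p$
and $W^t_p$ do not involve $\eps_p$, which proves the claim. Otherwise $p$ has
type 1, and there is a directed path to $p$ that meets $T$ exactly in its first
node. At this node, $X$ and $X^t$ differ almost surely. For each edge $b\to c$ of
the path, $X_c-X^t_c$ is an affine function of $q_{b,c}$ with slope $X_b-X^t_b$.
So $X_p\ne X^t_p$ almost surely.

Now, for $s=1,2,\dots$, let $f'_i=f_i-s\,w_p$ and keep the other mechanisms. By
Lemma~\ref{lem:adm}, this gives an equivalent model. Let $Z^s$ be its solution
under the intervention. As in (\ref{eq:shift}),
\[
  Z^s_i=X^t_i+s\,(W_p-W^t_p),
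\]
so $|Z^s_i|\to\infty$ almost surely.

Take a directed path from $i$ to a node $y\in Y$ that avoids $T$. For each of its
edges $b\to c$, the variable $Z^s_c$ is an affine function of $q_{b,c}$ with
slope $Z^s_b$. Given all other random variables, the probability of
$|Z^s_c|\le L$ is therefore at most $L/|Z^s_b|$. By induction,
$|Z^s_y|\to\infty$ in probability, and hence almost surely along a subsequence.

By Fubini's theorem, for almost every $q$ we have $|Z^s_y|\to\infty$ along this
subsequence for Lebesgue-almost every $\eps$. Then, for every density $\nu$, the
variables $Z^s_y$ cannot all have the same distribution. So the effect is not
identifiable. There are only finitely many pairs $(T,Y)$, so one null set of $q$
serves for all of them.
\end{proof}

\begin{example}
Consider Figure~\ref{fig:ex}. In $M_1$, node $3$ covers its parent $2$. But node
$1$ is neither covered by $3$ nor a parent of $3$, so $2$ is not free. In $M_2$,
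we have $R_2=\{2\}$ and $R_3=\{3\}$, so there are no free parents. In $M_3$, the
parent $2$ of node $3$ is free of type 2. Generically, $f_3$ is determined
exactly up to a function of $x_2-f_2(x_1)$. Node $3$ is exposed to $\{2\}$ but
not to $\{1\}$. So the effect of $1$ on $3$ is generically identifiable, and the
effect of $2$ on $3$ is not.
\end{example}

\end{document}
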